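\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of the risk expansion\\ for regularized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach showed that the excess risk of $\ell_2$-regularized logistic regression is close, with high
probability, to the sum of the bias and variance terms of ridge regression. His proof combines a
convergence analysis of Newton's method with an exponential inequality for U-statistics. In this
paper, we give a short and self-contained proof that needs neither. It rests on writing the
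optimality condition as a linear system, and on one summation by parts with respect to the labels.
We obtain smaller constants under weaker assumptions. We also show that a numerical factor in the
failure probability, present in the original proof but missing from its statement, cannot be dropped
altogether.
\end{abstract}

\section{Introduction}

For ridge regression with a fixed design, the excess risk is a quadratic function of the noise, and
its mean is the sum of a bias and a variance. The central statistical result of Bach's
self-concordant analysis~\cite[Theorem~2]{bach} is that the same two terms describe logistic
regression. The bound is two-sided, it has the exact leading constant, and its remainder has no
factor exponential in the log-odds. This is the theorem that we prove here.

The original argument has two halves. The first one derives global Taylor bounds, deduces the
quadratic convergence of Newton's method, and uses it to replace the estimator by a one-step Newton
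iterate. The second one splits the resulting quadratic forms into linear, diagonal and off-diagonal
parts. The first two parts are handled by Bernstein's inequality, and the third by the U-statistic
inequality of Houdr\'e and Reynaud-Bouret~\cite{hrb}, which is a substantial theorem in itself.

Later work has mostly aimed at greater generality. The results of~\cite{ob,mobr} cover random designs
and other losses, but they are upper bounds up to constant factors. Kuchibhotla~\cite{kuchi} and
Spokoiny~\cite{spok1} give general deterministic expansions of M-estimators. Spokoiny's work is the
closest to the statement considered here: it includes sharp bias-variance decompositions, as well as
two-sided deviation bounds for squared norms, obtained in~\cite{spok2} through Laplace
approximations. Short proofs of the Hanson--Wright inequality are also
known~\cite{ziemann,skorski}. However, they involve the sub-Gaussian constants of the noise, which
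for nearly deterministic labels are much larger than the variances that we need.

In this paper, we replace each half of the proof by a direct computation. In
Section~\ref{sec:taylor}, we compare the excess risk with its quadratic approximation in
\emph{relative} error, using only the optimality condition. In Appendix~\ref{app:conc}, we prove the
required concentration inequality by a single summation by parts, which treats the three parts of the
quadratic form, and both tails, at once. The setting is recalled in Section~\ref{sec:log}, and the
theorem is stated in Section~\ref{sec:L2}, where we also discuss the missing factor in the original
statement. The whole proof is contained in the three appendices. It uses nothing beyond calculus and
the Cauchy--Schwarz inequality.

\paragraph{Notation.}
We write $\|x\|_2$ for the Euclidean norm, and $\|x\|_A=(x^\top Ax)^{1/2}$ for the seminorm defined
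by a positive semi-definite matrix $A$. The semi-definite order on symmetric matrices is written
$\preccurlyeq$. Statements from~\cite{bach} are quoted and numbered as in its arXiv version.

\section{Taylor expansions and the Newton step}
\label{sec:taylor}

Let $F:\rb^p\to\rb$ be convex and twice continuously differentiable, with $F'(w_0)=0$ and
$Q=F''(w_0)$. We assume that, for some $R\geqslant0$ and all $u\in\rb^p$,
\begin{equation}
\label{eq:hess}
e^{-R\|u\|_2}\,Q\preccurlyeq F''(w_0+u)\preccurlyeq e^{R\|u\|_2}\,Q .
\end{equation}
Given $\lambda>0$ and $g\in\rb^p$, let $\Delta$ be the minimizer of the strongly convex function
\begin{equation}
\label{eq:pert}
u\mapsto F(w_0+u)-g^\top u+\frac{\lambda}{2}\|u\|_2^2 .
\end{equation}
Its Hessian at zero is $H=Q+\lambda I$, and its Newton step at zero is $\Delta^N=H^{-1}g$. The next
proposition is all that we need from optimization (see proof in Appendix~\ref{app:opt}).

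\begin{proposition}[Relative error of the quadratic approximation]
\label{prop:opt}
If $\tau=R\lambda^{-1/2}\|g\|_{H^{-1}}$ is at most $1/4$, then
\begin{equation}
\label{eq:rel}
\Big|F(w_0+\Delta)-F(w_0)-\frac12\|\Delta^N\|_Q^2\Big|\leqslant 5\tau\,\|\Delta^N\|_Q^2 .
\end{equation}
\end{proposition}

The ingredients are classical. Averaging the Hessian along a segment is standard in M-estimation, and
localizing a minimizer through the growth of the gradient is standard for self-concordant
functions~\cite{nesterov,mobr}. A related bound in the Euclidean norm
is~\cite[Theorem~3.1]{kuchi}. The useful point is to compare $\Delta$ and $\Delta^N$ in the seminorm
of~$Q$, which measures the risk, whereas~\cite{bach} compares them in the norm of~$H$. The remainder
is then a multiple of the main term.

\section{Application to logistic regression}
\label{sec:log}

Let $x_1,\dots,x_n\in\rb^p$ be deterministic and not all zero, and let $y_1,\dots,y_n$ be random
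labels in $\{-1,1\}$. With $\ell(t)=\log(e^{t/2}+e^{-t/2})$, the empirical and expected logistic
risks are
$$
\hat J_0(w)=\frac1n\sum_{i=1}^n\Big\{\ell(w^\top x_i)-\frac{y_i}{2}\,w^\top x_i\Big\},
\qquad J_0(w)=\E\,\hat J_0(w).
$$
We write $\pi_i=\P(y_i=1)$ and $\sigma(t)=(1+e^{-t})^{-1}$. The assumptions are those
of~\cite{bach}:
\begin{itemize}
\item[\textbf{(A1)}] \emph{Independence}: $y_1,\dots,y_n$ are independent.
\item[\textbf{(A2)}] \emph{Bounded design}: $\|x_i\|_2\leqslant R$ for all $i$.
\item[\textbf{(A3)}] \emph{Well-specified model}: for some $w_0\in\rb^p$,
$\pi_i=\sigma(w_0^\top x_i)$ for all $i$.
\end{itemize}
The noise $\varepsilon_i=(y_i-\E y_i)/2$ is a \emph{centered Bernoulli variable}: it equals $1-\pi_i$
with probability $\pi_i$, and $-\pi_i$ otherwise. Its variance is $\sigma_i^2=\pi_i(1-\pi_i)$. With
$q=\frac1n\sum_i\varepsilon_ix_i$, we have $\hat J_0(w)=J_0(w)-q^\top w$.

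Since $\ell'=\sigma-1/2$ and $\ell''=\sigma(1-\sigma)$, Assumption \textbf{(A3)} gives
$$
J_0'(w_0)=0,\qquad Q=J_0''(w_0)=\frac1n\sum_{i=1}^n\sigma_i^2x_ix_i^\top .
$$
Moreover, $|(\log\ell'')'|=|1-2\sigma|\leqslant1$. Thus, when $w$ moves from $w_0$ to $w_0+u$, each
weight in $J_0''(w)=\frac1n\sum_i\ell''(w^\top x_i)x_ix_i^\top$ is multiplied by a factor between
$e^{-R\|u\|_2}$ and $e^{R\|u\|_2}$. Hence $F=J_0$ satisfies \eq{hess}.

\section{Regularization by the $\ell_2$-norm}
\label{sec:L2}

For $\lambda>0$, let $\hat w_\lambda$ be the minimizer of $\hat J_0(w)+\frac\lambda2\|w\|_2^2$.

\subsection{Well-specified models}

With $H=Q+\lambda I$, the degrees of freedom and biases of~\cite{bach} are
$$
d_1=\tr QH^{-1},\quad d_2=\tr Q^2H^{-2},\quad
b_1=\lambda^2w_0^\top H^{-1}w_0,\quad b_2=\lambda^2w_0^\top QH^{-2}w_0 .
$$
We set $e_j=b_j+d_j/n$, so that $0<e_2\leqslant e_1$, and
$$
m=ne_2=d_2+nb_2,\qquad
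\kappa_0=\frac{R\,e_1^{1/2}}{\lambda^{1/2}},\qquad
\kappa=\frac{R\,e_1}{\lambda^{1/2}e_2^{1/2}}\geqslant\kappa_0 .
$$
The parameter $\kappa$ is the one used in~\cite{bach}. Our proof only involves the smaller parameter
$\kappa_0$ (see Appendix~\ref{app:main}).

\begin{theorem}[Generalization performance]
\label{theo:main}
Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(A3)} and $\kappa_0\leqslant1/16$. For every
$v\in[0,1]$, with probability at least $1-2e^{-v^2m}$,
\begin{equation}
\label{eq:main}
\bigg|J_0(\hat w_\lambda)-J_0(w_0)-\frac12\Big(b_2+\frac{d_2}{n}\Big)\bigg|
\leqslant\Big(b_2+\frac{d_2}{n}\Big)(6v+208\kappa_0).
\end{equation}
\end{theorem}

Replacing $v$ by $4v$ and using $\kappa_0\leqslant\kappa$, we obtain the inequality
of~\cite[Theorem~2]{bach}.

\begin{corollary}[Bach's expansion]
\label{cor:bach}
Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(A3)} and $\kappa\leqslant1/16$. For every
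$v\in[0,1/4]$, with probability at least $1-2e^{-16v^2m}$,
\begin{equation}
\label{eq:bach}
\bigg|J_0(\hat w_\lambda)-J_0(w_0)-\frac12\Big(b_2+\frac{d_2}{n}\Big)\bigg|
\leqslant\Big(b_2+\frac{d_2}{n}\Big)(69v+2560\kappa).
\end{equation}
\end{corollary}

\paragraph{Relationship to the original statement.}
In~\cite{bach}, it is also assumed that $v^3m^{1/2}\leqslant12$, which we do not need. The proof
given there works on an event of probability at least $1-20e^{-v^2m}$, and Corollary~\ref{cor:bach}
improves on this for every $v$. The statement itself is printed with $1-e^{-v^2m}$, without the
factor~$20$. Corollary~\ref{cor:bach} gives this printed probability as well when
$v^2m\geqslant1/20$, because $e^{15/20}>2$. This covers every case in which the printed probability is
at least $5\%$. We do not claim the printed probability below this level, where it is false in
general, as we now show.

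\paragraph{A factor is needed.}
Take $n=p=1$ and $x_1=R=1$. Choose $w_0>0$ so small that $\lambda=(1-\pi_1)/w_0$ is at least
$10^{10}$. Then $\pi_1>1/2$, $Q=\pi_1(1-\pi_1)$, and
$$
e_1=\frac{1-\pi_1}{H},\qquad e_2=\frac{(1-\pi_1)Q}{H^2},\qquad
\kappa=(\lambda\pi_1)^{-1/2}\leqslant2\cdot10^{-5}.
$$
The error $\hat w_\lambda-w_0$ minimizes the function in \eq{pert} with $F=J_0$ and
$g=q-\lambda w_0$. If $y_1=1$, then $g=0$ and the excess risk is zero. If $y_1=-1$, then $g=-1$,
$\tau\leqslant1/\lambda$ and $\|\Delta^N\|_Q^2=Q/H^2\geqslant2e_2$, so that the excess risk is at
least $0.99\,e_2$ by Proposition~\ref{prop:opt}. The left-hand side of \eq{bach} is therefore always
at least $0.49\,e_2$. For $v=1/200$, all the assumptions of~\cite[Theorem~2]{bach} hold, and the
right-hand side is less than $0.4\,e_2$. Thus \eq{bach} has probability zero, although
$1-e^{-v^2m}>0$.

\subsection{Misspecified models}

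For completeness, we note that the slow rate in~\cite[Theorem~1]{bach}, which only assumes
\textbf{(A1)} and \textbf{(A2)}, follows from a standard argument (see, e.g.,~\cite{paik}). By
$\lambda$-strong convexity of the regularized objective, for all $w\in\rb^p$,
$$
J_0(\hat w_\lambda)-J_0(w)-\frac\lambda2\|w\|_2^2
\leqslant q^\top(\hat w_\lambda-w)-\frac\lambda2\|\hat w_\lambda-w\|_2^2
\leqslant\frac{\|q\|_2^2}{2\lambda}.
$$
If a function of $n$ independent variables changes by at most $c$ when any one of them is changed, it
exceeds its mean by more than $c(nL/2)^{1/2}$ with probability at most $e^{-L}$~\cite{mcd}. We apply
this to $\|q\|_2$, whose mean is at most $R/(2\sqrt n)$, with $c=R/n$ and $L=\log(8/\delta)$ for
$\delta\in(0,1)$. It gives $\|q\|_2\leqslant2R(L/n)^{1/2}$ with probability at least $1-\delta$. For
$\lambda=19R^2(L/n)^{1/2}$, we get $J_0(\hat w_\lambda)\leqslant J_0(w)+(1+10R^2\|w\|_2^2)(L/n)^{1/2}$
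for all $w$, which implies that theorem.

\section{Conclusion}

We have derived the two-sided expansion of the logistic risk from two elementary estimates, one
deterministic and one probabilistic. Both are stated in relative error, so that combining them takes
a few lines. Proposition~\ref{prop:opt} applies to any risk satisfying \eq{hess}, while the
concentration argument uses that the labels are binary. Extending the proof to other generalized
linear models would require a corresponding summation by parts for their noise.

\appendix

\section{Proof of Proposition~\ref{prop:opt}}
\label{app:opt}

Let $r=R\|\Delta\|_2$, and consider the averaged Hessians
$$
Q_1=\int_0^1F''(w_0+t\Delta)\,dt,\qquad Q_2=\int_0^12(1-t)F''(w_0+t\Delta)\,dt .
$$
Since $F'(w_0)=0$, the optimality condition for $\Delta$ and Taylor's formula read
\begin{equation}
\label{eq:linear}
(Q_1+\lambda I)\Delta=g,\qquad F(w_0+\Delta)-F(w_0)=\frac12\Delta^\top Q_2\Delta .
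\end{equation}

\paragraph{Bound on $r$.}
We have $\int_0^1e^{-tr}dt\geqslant1/(1+r)$, because $e^r\geqslant1+r$. By \eq{hess}, this gives
$H\preccurlyeq(1+r)(Q_1+\lambda I)$, and hence
$$
\|\Delta\|_H^2\leqslant(1+r)\,g^\top\Delta\leqslant(1+r)\|g\|_{H^{-1}}\|\Delta\|_H .
$$
Thus $r\leqslant R\lambda^{-1/2}\|\Delta\|_H\leqslant(1+r)\tau$, so that
$r\leqslant4\tau/3\leqslant1/3$. Now $|e^{\pm tr}-1|\leqslant2tr$ for $t\in[0,1]$, and integrating
\eq{hess} yields
\begin{equation}
\label{eq:sandwich}
-rQ\preccurlyeq Q_j-Q\preccurlyeq rQ,\qquad j=1,2 .
\end{equation}

\paragraph{Comparison with the Newton step.}
By \eq{linear}, the vector $u=\Delta^N-\Delta$ satisfies $Hu=(Q_1-Q)\Delta$. Therefore, by
\eq{sandwich},
$$
\|u\|_Q^2\leqslant u^\top Hu=u^\top(Q_1-Q)\Delta\leqslant r\|u\|_Q\|\Delta\|_Q .
$$
It follows that $(1-r)\|\Delta\|_Q\leqslant\|\Delta^N\|_Q\leqslant(1+r)\|\Delta\|_Q$. Using
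\eq{sandwich} for $Q_2$, we conclude that
$$
\big|\Delta^\top Q_2\Delta-\|\Delta^N\|_Q^2\big|
\leqslant(3r+r^2)\|\Delta\|_Q^2
\leqslant\frac{r(3+r)}{(1-r)^2}\|\Delta^N\|_Q^2 .
$$
The last fraction is at most $15r/2\leqslant10\tau$, which proves \eq{rel}. \qed

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}

We may assume that $v^2m\geqslant1/2$, since otherwise $1-2e^{-v^2m}<0$. The error
$\Delta=\hat w_\lambda-w_0$ minimizes the function in \eq{pert} with $F=J_0$ and $g=q-\lambda w_0$.
The vector $g$ has mean $-\lambda w_0$ and covariance matrix $Q/n$. Let $M_1=H^{-1/2}$ and
$M_2=Q^{1/2}H^{-1}$, so that
$$
\|M_1g\|_2=\|g\|_{H^{-1}},\qquad\|M_2g\|_2=\|\Delta^N\|_Q,\qquad\E\|M_jg\|_2^2=e_j .
$$
Both matrices are symmetric, commute with $Q$, and satisfy $M_j^2\preccurlyeq H^{-1}$. For $j=1,2$,
the vector $Z=e_j^{-1/2}M_jg$ is of the form $a+\sum_i\varepsilon_iz_i$, with
$z_i=n^{-1}e_j^{-1/2}M_jx_i$ and
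$$
\sum_{i=1}^n\sigma_i^2z_iz_i^\top=\frac{M_jQM_j}{ne_j}\preccurlyeq\frac Im,\qquad
\|z_i\|_2\leqslant\frac{R}{n(\lambda e_2)^{1/2}}\leqslant\frac{\kappa_0}{m}\leqslant\frac1{16m}.
$$
By Proposition~\ref{prop:conc} below, with probability at least $1-2e^{-v^2m}$, we have
$\big|\|M_jg\|_2^2-e_j\big|\leqslant11ve_j$ for both values of $j$. On this event,
$\tau\leqslant\sqrt{12}\,\kappa_0\leqslant1/4$ and $\|\Delta^N\|_Q^2\leqslant12e_2$.
Proposition~\ref{prop:opt} then gives
$$
\Big|J_0(\hat w_\lambda)-J_0(w_0)-\frac{e_2}{2}\Big|
\leqslant\frac{11}{2}\,ve_2+60\sqrt{12}\,\kappa_0e_2\leqslant(6v+208\kappa_0)\,e_2 ,
$$
which is \eq{main}. \qed

\section{Concentration inequality}
\label{app:conc}

Up to constants, the next inequality could be derived from general results such as Talagrand's
inequality~\cite{talagrand}; our contribution is the direct proof. Obtaining concentration from an
integration by parts is the idea behind covariance representations~\cite{hp} and Chatterjee's version
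of Stein's method~\cite{chatterjee}. These methods usually lead to a differential inequality for the
moment generating function. We use instead a truncated odd test function, which yields the two-sided
tail bound immediately, and only requires estimates on the event where $\|Z\|_2$ is bounded.

\begin{proposition}[Concentration of a squared norm]
\label{prop:conc}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent centered Bernoulli variables with variances
$\sigma_i^2$, and let $Z=a+\sum_i\varepsilon_iz_i$, where $a,z_1,\dots,z_n\in\rb^p$ are
deterministic. Assume that, for some $m>0$,
$$
\E\|Z\|_2^2=1,\qquad\sum_{i=1}^n\sigma_i^2z_iz_i^\top\preccurlyeq\frac Im,\qquad
\max_i\|z_i\|_2\leqslant\frac1{16m}.
$$
Then, for all $v\in(0,1]$ such that $v^2m\geqslant1/2$,
$$
\P\Big(\big|\|Z\|_2^2-1\big|>11v\Big)\leqslant e^{-v^2m}.
$$
\end{proposition}

\begin{proof}
Let $W=\|Z\|_2^2-1$ and $A=\{|W|\leqslant11v\}$. Note that $m\geqslant1/2$, that
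$\|a\|_2^2+\sum_i\sigma_i^2\|z_i\|_2^2=1$, and that $\|Z\|_2\leqslant7/2$ whenever $W\leqslant11v$.

\medskip\noindent\emph{Summation by parts.}
For a function $f$ of $\varepsilon_1,\dots,\varepsilon_n$, let $D_if$ be its value at
$\varepsilon_i=1-\pi_i$ minus its value at $\varepsilon_i=-\pi_i$, the other variables being fixed.
Averaging over $\varepsilon_i$ gives $\E[\varepsilon_if]=\sigma_i^2\,\E[D_if]$. Let
$\bar\varepsilon_i=1-2\pi_i-\varepsilon_i$ be the value that $\varepsilon_i$ does not take, and let
$$
h_i=z_i^\top(Z+a)+\bar\varepsilon_i\|z_i\|_2^2 .
$$
Since $\varepsilon_i+\bar\varepsilon_i$ is constant, $h_i$ does not depend on $\varepsilon_i$. Since
$\varepsilon_i\bar\varepsilon_i=-\sigma_i^2$, we have
$\sum_i\varepsilon_ih_i=(Z-a)^\top(Z+a)-\sum_i\sigma_i^2\|z_i\|_2^2=W$. Hence, for every $f$,
\begin{equation}
\label{eq:parts}
\E[Wf]=\E\sum_{i=1}^n\sigma_i^2h_i\,D_if .
\end{equation}

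\noindent\emph{Increments of $W$.}
Switching $\varepsilon_i$ changes $Z$ by $\pm z_i$. Thus, at either value of $\varepsilon_i$,
\begin{equation}
\label{eq:incr}
|D_iW|\leqslant2|z_i^\top Z|+\|z_i\|_2^2 .
\end{equation}
For any $c\in\rb^p$, the triangle inequality and our assumptions give
$$
\Big(\sum_{i=1}^n\sigma_i^2\big(|z_i^\top c|+\|z_i\|_2^2\big)^2\Big)^{1/2}
\leqslant\frac{\|c\|_2}{\sqrt m}+\frac1{16m}\leqslant\frac{\|c\|_2+1/2}{\sqrt m}.
$$
We take $c=Z+a$ and $c=2Z$, whose norms on $A$ are at most $9/2$ and $7$. By the Cauchy--Schwarz
inequality,
\begin{equation}
\label{eq:var}
\sum_{i=1}^n\sigma_i^2|h_i|\,|D_iW|\leqslant\frac{40}{m}\qquad\text{on }A.
\end{equation}

\noindent\emph{Test function.}
Let $T$ be the projection of $W$ onto $[-10v,10v]$. Let $\theta=m/100$ and
$\varphi(t)=(e^{\theta t^2}-1)/t$, with $\varphi(0)=0$. The function $\varphi$ is odd, and its power
series shows that $0\leqslant\varphi'(t)\leqslant2\theta e^{\theta t^2}$.

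Suppose that $D_iT\neq0$. Then the segment between the two values of $W$ meets $[-10v,10v]$. At its
lower end we have $\|Z\|_2\leqslant7/2$, so by \eq{incr} its length is at most
$8\|z_i\|_2\leqslant1/(2m)\leqslant v$. Consequently, $A$ holds at both values of $\varepsilon_i$.
Moreover, any $t$ between the two values of $T$ satisfies
$\theta(t^2-T^2)\leqslant\theta\cdot20v/(2m)\leqslant1/10$. By the mean value theorem,
\begin{equation}
\label{eq:test}
|D_i\varphi(T)|\leqslant2\theta e^{1/10}e^{\theta T^2}|D_iW|\,1_A
\leqslant\frac{m}{40}\,e^{\theta T^2}|D_iW|\,1_A .
\end{equation}
This bound also holds, trivially, when $D_iT=0$.

We now apply \eq{parts} to $f=\varphi(T)$, and use Eqs.~(\ref{eq:var}) and~(\ref{eq:test}):
$$
\E\big[e^{\theta T^2}\big]-1=\E[T\varphi(T)]\leqslant\E[W\varphi(T)]
\leqslant\E\big[e^{\theta T^2}1_A\big].
$$
In other words, $\E[e^{\theta T^2}1_{A^c}]\leqslant1$. Since $\theta T^2=v^2m$ on $A^c$, the result
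follows.
\end{proof}

\end{document}
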